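\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dt}{\delta\tau}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Asynchronous Stochastic Subgradient Methods with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous stochastic subgradient methods let several processes update blocks of a shared vector at random times, using stale reads. Kungurtsev, Egan, Chatterjee and Alistarh stated that, for a locally Lipschitz objective, such a method with momentum follows a system of differential inclusions and spends nearly all of its time near a bounded invariant set. We give a short, self-contained proof. A weak law of large numbers for one scalar sequence accounts for noise, bias, momentum and scheduling together, and it yields both the inclusions and the equation for the clocks. The estimate of the time spent near the invariant set is uniform in the horizon.

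Read literally, the original statement is false. We specify the corrections under which we prove it and give counterexamples to the uncorrected claims.
\end{abstract}

\section{Introduction}

Neural networks with nonsmooth activations are trained by stochastic subgradient methods, often with momentum and on hardware where processes do not wait for one another. For sequential methods, the usual analysis compares the iterates with a differential inclusion \cite{bhs,davis,nguyen}. The limit can be identified through weak compactness of the velocities and a closure theorem for set-valued maps \cite{aubin,bianchi}, or through occupation measures and a superposition principle \cite{closed}.

Asynchronous stochastic approximation is studied in \cite{borkar} and \cite[Chapter 12]{ky}. A set-valued theory for schedules driven by a controlled Markov chain appears in \cite{perkins}, where the update rates are absorbed into a larger inclusion. Theorem 3.1 of Kungurtsev, Egan, Chatterjee and Alistarh \cite{keca} identifies these rates for a subgradient method with momentum, bias and delays. Its proof adapts the martingale method of \cite{ky}. It establishes tightness of four step processes, splits the increments into four sums, shows with test functions that a remainder converges to a martingale, and uses the fact that a Lipschitz martingale is constant. The equation for the clocks is not derived there. The treatment of momentum also asks the selected subgradients to converge, which can fail already for $f(x)=|x|$.

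In this paper, we replace these steps by one scalar estimate. We test the iterates against a half-space, charge each update for the real time it takes, and show that the resulting sum has no upward drift. Varying the half-space gives the inclusion and the clock equation together. Momentum telescopes, and no limit of subgradients or velocities is taken. We use no theorem of stochastic approximation or of differential inclusions.

The ingredients have precedents. The model and the device of freezing the state over a group of updates come from \cite{ky,keca}. Lemma~\ref{lem:lln} is a one-sided variant of Andrews' weak law \cite{andrews}. The telescoping identity is familiar from the heavy-ball method \cite{ghadimi}, and subtracting a rate times a duration is standard in renewal--reward theory. Describing an inclusion by half-spaces \cite{aubin} and obtaining invariance from two-sided time shifts \cite{bhs,ky} are also classical. Our contribution is their combination in Lemma~\ref{lem:drift}, along with the corrections to the statement.

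\section{Problem Formulation}

We wish to minimize a locally Lipschitz function $f:\R^n\to\R$. The coordinates are partitioned into blocks, and $\partial_i f(x)$ denotes the projection of the Clarke subdifferential onto block $i$. We need only that $\partial_i f$ is upper semicontinuous with nonempty compact convex values \cite[Section 2.1]{clarke}.

Block $i$ is written at random times $0=T_{0,i}<T_{1,i}<\cdots\to\infty$, separated by intervals $\dt_{k,i}=T_{k+1,i}-T_{k,i}$. The write at $T_{k+1,i}$ uses a subgradient estimate $Y_{k,i}$ and sets
\begin{equation}\label{eq:alg}
v_{k,i}=m\,v_{k-1,i}+(1-m)Y_{k,i},\qquad x_{k+1,i}=x_{k,i}-\gamma_{k,i}v_{k,i},
\end{equation}
where $0\le m<1$ and $v_{-1,i}=0$. Let $X(s)$ be the content of the memory at real time $s$, so that $X_i=x_{k,i}$ on $[T_{k,i},T_{k+1,i})$. Let $\mathcal F_{k,i}\subset\mathcal F^+_{k,i}$ be the history of the system at time $T_{k+1,i}$, without and with $Y_{k,i}$. Thus $\mathcal F^+_{k,i}\subset\mathcal F_{k+1,i}$. The corresponding conditional expectations are $\E_{k,i}$ and $\E^+_{k,i}$.

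\begin{assumption}\label{as:delay}
The estimate $Y_{k,i}$ is computed at a point $y_{k,i}$ whose coordinates are each at most $\delta$ writes out of date at time $T_{k+1,i}$.
\end{assumption}

\begin{assumption}\label{as:grad}
We have $\E_{k,i}Y_{k,i}=g_{k,i}+\beta_{k,i}$ with $g_{k,i}\in\partial_i f(y_{k,i})$. The estimates $Y_{k,i}$ and the biases $\beta_{k,i}$ are bounded by a constant.
\end{assumption}

The variance bound of \cite{keca} serves here only to bound the bias: by Jensen's inequality, it puts the mean estimate within a constant distance of the subdifferential.

\subsection{Continuous-Time Reformulation}

The step sizes are $\gamma_{k,i}=(\Gamma(T_{k+1,i})-\Gamma(T_{k,i}))/\dt_{k,i}$, where $\Gamma(s)=\int_0^s\gamma$ is deterministic and, as $s\to\infty$,
\begin{equation}\label{eq:step}
0<\gamma(s)\to0,\qquad \Gamma(s)\to\infty,\qquad
\sup_{0\le t\le L}\Big|\frac{\gamma(s+t)}{\gamma(s)}-1\Big|\to0\quad\text{for every }L.
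\end{equation}
A superscript $\sigma$ shifts the index $k$ of block $i$ by the stopping time $\min\{j:T_{j,i}\ge\sigma\}$. Put
\[
t^\sigma_{k,i}=\sum_{j<k}\gamma^\sigma_{j,i},\qquad
\tau^\sigma_{k,i}=\sum_{j<k}\gamma^\sigma_{j,i}\dt^\sigma_{j,i}=\Gamma(T^\sigma_{k,i})-\Gamma(T^\sigma_{0,i}).
\]
The interpolations of \cite{keca}, whose definition presupposes $\sum_k\gamma_{k,i}=\infty$, are
\[
(x_i^\sigma,\tau_i^\sigma)=(x^\sigma_{k,i},\tau^\sigma_{k,i})\ \text{ on }[t^\sigma_{k,i},t^\sigma_{k+1,i}),\qquad
(\hat x_i^\sigma,N_i^\sigma)=(x^\sigma_{k,i},t^\sigma_{k,i})\ \text{ on }[\tau^\sigma_{k,i},\tau^\sigma_{k+1,i}).
\]
We set $\hat x^\sigma(t)=\hat x^\sigma(0)$ for $t<0$. For a given block $i$, we abbreviate conditional averages by
\[
\A^\sigma_{k,\ell}[\zeta_j]=\frac1\ell\sum_{j=k}^{k+\ell-1}\E^\sigma_{k,i}\,\zeta_j .
\]

\begin{assumption}\label{as:ui}
The family $\{\dt^\sigma_{k,i}\}_{k,i,\sigma}$ is uniformly integrable.
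\end{assumption}

\begin{assumption}\label{as:mean}
For $k\ge1$ we have $\E^{\sigma,+}_{k-1,i}\dt^\sigma_{k,i}=u^\sigma_{k,i}(z^\sigma_{k,i},\psi^\sigma_{k,i})$, where $z^\sigma_{k,i}=\hat x^\sigma(\tau^\sigma_{k,i}-\Delta^\sigma_{k,i})$. For every $x$ and every compact set $A$,
\begin{equation}\label{eq:avg}
\A^\sigma_{k,\ell}\big[(u^\sigma_{j,i}(x,\psi^\sigma_{j,i})-\bar u_i(x))\ind\{\psi^\sigma_{j,i}\in A\}\big]\to0
\quad\text{in probability as }k,\ell,\sigma\to\infty.
\end{equation}
Here $\bar u_i$ is continuous and positive, the variables $\psi^\sigma_{k,i}$ are tight, and $\Delta^\sigma_{k,i}\to0$ in probability as $\sigma\to\infty$. On each compact set of pairs $(x,\psi)$, the functions $u^\sigma_{k,i}$ are uniformly bounded and uniformly equicontinuous in $x$.
\end{assumption}

\begin{assumption}\label{as:bias}
$\A^\sigma_{k,\ell}[\beta^\sigma_{j,i}]\to0$ in mean as $k,\ell,\sigma\to\infty$.
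\end{assumption}

The last assumption is not listed in \cite{keca}, whose proof appeals instead to uniform boundedness of the intervals and positivity of $u$. It holds whenever the intervals are bounded and $u$ is bounded away from zero, and more generally under Lemma~\ref{lem:suff}.

\begin{assumption}\label{as:real}
The number $K_i(s)$ of writes to block $i$ in $[s,s+1]$ is uniformly integrable in $s$. The waiting times $W_i(s)=T^s_{0,i}-s$ are tight.
\end{assumption}

\section{Main Convergence Results}

The limiting dynamics are
\begin{equation}\label{eq:di}
\bar u_i(\hat x(t))\,\dot{\hat x}_i(t)\in-\partial_i f(\hat x(t))\qquad\text{for all $i$ and almost all $t$.}
\end{equation}
A set is \emph{invariant} if each of its points lies on a solution that is defined on all of $\R$ and stays in the set. Let $\Lambda_R$ be the union of the ranges of all solutions on $\R$ that stay in the ball $\{|x|\le R\}$. By construction, $\Lambda_R$ is bounded and invariant. Let $\Omega_R$ be the event $\{\sup_s|X(s)|\le R\}$.

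\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:delay}--\ref{as:real} hold.
\begin{enumerate}
\item[(i)] Let $\sigma\to\infty$ along a sequence on which $X(\sigma)$ is tight. Then $(x^\sigma,\tau^\sigma,\hat x^\sigma,N^\sigma)$ is tight in the Skorokhod space $D[0,\infty)$. Every weak limit $(x,\tau,\hat x,N)$ is almost surely locally Lipschitz and satisfies \eqref{eq:di} and
\begin{equation}\label{eq:clock}
\tau_i(t)=\int_0^t\bar u_i(\hat x(\tau_i(s)))\,ds,\qquad
\dot x_i(t)\in-\partial_i f(\hat x(\tau_i(t)))\quad\text{for almost all }t.
\end{equation}
\item[(ii)] For all $R,\varepsilon>0$,
\[
\lim_{\sigma\to\infty}\ \sup_{t\ge0}\ \Pb\big(\Omega_R\cap\{\dist(\hat x^\sigma(t),\Lambda_R)>\varepsilon\}\big)=0.
\]
Hence, on $\Omega_R$, the fraction of $[0,T]$ that $\hat x^\sigma$ spends within $\varepsilon$ of $\Lambda_R$ tends to one in mean as $\sigma\to\infty$, uniformly in $T$.
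\end{enumerate}
\end{theorem}

Appendix~\ref{app:proof} contains the proof, which rests on the following observation. The $k$-th update changes $\langle a,\hat x_i\rangle+bN_i-\lambda t$ by $\gamma_{k,i}\zeta_k$, where
\begin{equation}\label{eq:zeta}
\zeta_k=b-\langle a,v_{k,i}\rangle-\lambda\,\dt_{k,i}.
\end{equation}
In a region where $b-\langle a,g\rangle\le\lambda\bar u_i$ for all subgradients $g$, the $\zeta_k$ are nonpositive on average, so this quantity cannot increase in the limit. Taking $a=0$ gives the clock, and taking $b=0$ gives the inclusion.

Theorem~\ref{thm:main} departs from the printed statement of \cite[Theorem 3.1]{keca} in five ways.
\begin{enumerate}
\item \emph{Sign.} We follow the descent sign of Algorithm 1 in \cite{keca}. The opposite sign is the same theorem for $-f$.
\item \emph{Regularity.} The last two sentences of Assumption~\ref{as:mean} are not stated in \cite{keca}. They connect \eqref{eq:avg}, a condition at a fixed $x$, with the actual run. For instance, if $\psi^\sigma_{k,i}$ escaped to infinity, every function $\bar u_i$ would satisfy \eqref{eq:avg}.
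\item \emph{Boundedness.} The claim about a bounded invariant set concerns bounded runs. For $f(x)=x$ there is no nonempty bounded invariant set.
\item \emph{Schedule.} Without either half of Assumption~\ref{as:real}, the clock equation can fail, even when $u\equiv1$ (Examples \ref{ex:burst} and \ref{ex:gap}).
\item \emph{Weights.} The last inclusion of the printed theorem omits $\bar u_i$. That version follows from ours when the $\bar u_i$ coincide, in particular for a single block, and also when $f$ is $C^1$. In general it is false (Appendix~\ref{app:weights}).
\end{enumerate}
Convergence with probability one and stationarity of limit points are separate assertions of \cite{keca}, which we do not address.

\section{Conclusion}

We derived the limiting dynamics of the asynchronous subgradient method with momentum from a single scalar drift estimate. The argument uses no gradient structure, so it applies unchanged when $\partial_i f$ is replaced by any upper semicontinuous map with nonempty compact convex values.

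\begin{thebibliography}{99}\small
\bibitem{andrews} D.~W.~K. Andrews. Laws of large numbers for dependent non-identically distributed random variables. \emph{Econometric Theory}, 4:458--467, 1988.
\bibitem{aubin} J.-P. Aubin and A.~Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem{bhs} M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44:328--348, 2005.
\bibitem{bianchi} P.~Bianchi, W.~Hachem, and A.~Salim. Constant step stochastic approximations involving differential inclusions: stability, long-run convergence and applications. arXiv:1612.03831.
\bibitem{closed} P.~Bianchi and R.~Rios-Zertuche. A closed-measure approach to stochastic approximation. arXiv:2112.05482.
\bibitem{bill} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.
\bibitem{borkar} V.~S. Borkar. Asynchronous stochastic approximations. \emph{SIAM J. Control Optim.}, 36:840--851, 1998.
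\bibitem{clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{dd} A.~Daniilidis and D.~Drusvyatskiy. Pathological subgradient dynamics. arXiv:1910.13604.
\bibitem{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method converges on tame functions. arXiv:1804.07795.
\bibitem{ghadimi} E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson. Global convergence of the heavy-ball method for convex optimization. In \emph{European Control Conference}, 2015.
\bibitem{keca} V.~Kungurtsev, M.~Egan, B.~Chatterjee, and D.~Alistarh. Asynchronous optimization methods for efficient training of deep neural networks with guarantees. arXiv:1905.11845.
\bibitem{ky} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.
\bibitem{nguyen} N.~Nguyen and G.~Yin. Stochastic approximation with discontinuous dynamics, differential inclusions, and applications. arXiv:2108.12652.
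\bibitem{perkins} S.~Perkins and D.~S. Leslie. Asynchronous stochastic approximation with differential inclusions. \emph{Stochastic Systems}, 2:409--446, 2012.
\end{thebibliography}

\appendix

\section{The Probabilistic Model of the Schedule}

This appendix explains Assumption~\ref{as:real}. The proof of Theorem~\ref{thm:main} does not depend on it.

\begin{lemma}\label{lem:suff}
Suppose that, given the history at its start, each interval $\dt_{k,i}$ has mean at least $c>0$ and exceeds $t$ with probability at most $H(t)$, where $H$ is nonincreasing and integrable. Then Assumption~\ref{as:real} holds.
\end{lemma}

\begin{proof}
Choose $D\ge c$ with $\int_D^\infty H\le c/3$. Integrating the tail shows that each interval exceeds $c/3$ with conditional probability at least $c/(3D)$. So $K_i(s)$ is stochastically dominated by the number of Bernoulli trials needed for $\lceil3/c\rceil$ successes, and is uniformly integrable. If $W_i(s)>M$, then for some $j\ge0$ an interval starting in $[s-j-1,s-j)$ is longer than $M+j$. This has probability at most $\sup_s\E K_i(s)\sum_jH(M+j)$, which tends to zero as $M\to\infty$.
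\end{proof}

In the next two examples there is one block, $f=0$, $Y=0$, and every interval has conditional mean $1$. Thus $u=\bar u=1$, and the theorem would force $\tau^\sigma$ and $N^\sigma$ to converge to the identity.

\begin{example}[Bursts]\label{ex:burst}
Let $\gamma(s)=1/((s+2)\log(s+2))$, and let $n_j$ be the power of two in $[j2^j,2j2^j)$. Writes normally occur at consecutive integers. A write at time $2^j$, $j\ge2$, starts a burst with probability $1/j$. The burst consists of $n_j$ intervals of length $1/n_j$, except that each may instead last until time $n_j+1$ and end the burst. The probability of this exception is chosen to make the mean $1$, so it is at most $2/n_j$.

Fix $\sigma$ and $k$. Apart from $O(1)$ values of $j$ near $\log_2\sigma$, the $k$-th interval after $\sigma$ can belong to burst $j$ only if $2^{j-1}-1\le k\le6j2^j$. It therefore belongs to a burst with $j\ge J$ with probability $O(\log J/J)$, uniformly in $\sigma$ and $k$. Since its conditional mean is $1$, Assumption~\ref{as:ui} follows. Likewise $\Pb(W(s)>1)\to0$, so the waiting times are tight.

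However, with probability bounded away from zero, some burst with $J<j\le2J$ runs to completion. It adds at least $1$ to the sum of the step sizes while $\Gamma$ advances by $o(1)$. As $\Gamma(2^{2J})-\Gamma(2^J)\to\log2$, the process $N^\sigma$ with $\sigma=2^J$ does not converge to the identity, and neither does $\tau^\sigma$.
\end{example}

\begin{example}[Gaps]\label{ex:gap}
The function $\gamma(s)=\max\{(1+s)^{-1},\sup_{j\ge4}j^{-1}e^{-|s-4^j|/j}\}$ satisfies \eqref{eq:step}. After a write at a time $s\in[4^j/2,4^j-j]$, $j\ge4$, let the next interval be $D=4^j+j-s$ with probability $1/(D\log D)$. Otherwise let it be the number in $[1/2,1]$ that makes the mean $1$. All other intervals equal $1$. Then $K(s)\le3$ and $\E[\dt^\sigma_k;\dt^\sigma_k>M]\le1/\log M$ for $M\ge2$.

Since $\sum_{2j<D<4^j/2}1/(D\log D)\to\infty$, with probability tending to one a single interval covers $[4^j-j,4^j+j]$. There $\Gamma$ increases by more than $1$, while $\Gamma(4^j)-\Gamma(4^j/2)$ is bounded. So for $\sigma=4^j/2$, the clock $\tau^\sigma$ jumps by more than $1$ within a bounded time.
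\end{example}

\section{Proofs of the Theoretical Results}\label{app:proof}

We use Doob's inequality, $\E\max_{h\le H}M_h^2\le4\E M_H^2$ for a martingale $(M_h)$, and the following facts from \cite{bill}. A sequence of continuous random paths is tight if the initial values are tight and the paths are asymptotically equicontinuous in probability on compact intervals. A tight sequence has a weakly convergent subsequence. Under weak convergence, the limiting probability of an open set is at most the lower limit of its probabilities. Weak convergence in a Polish space can be realized as almost sure convergence.

The letter $C$ denotes a constant that may change from line to line. We drop the block index when it is fixed.

\subsection{Preliminaries}

\begin{lemma}\label{lem:lln}
Let $\{\zeta^s_j\}$ be uniformly integrable, with $\zeta_j^s$ measurable with respect to $\mathcal F^s_{j+1}$. If $\limsup_{s\to\infty}\E(\A^s_{k,\ell}[\zeta^s_j])^+\to0$ as $k,\ell\to\infty$, then
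\[
\limsup_{s\to\infty}\ \E\max_{0\le k\le M}\sum_{j<k}\zeta^s_j=o(M)\qquad\text{as }M\to\infty.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Truncate the variables at a level $C$ that changes each by at most $\varepsilon$ in mean. This changes the expected maximum by at most $\varepsilon M$. Let $S_h$ be the sum of the truncated variables over $h\ell\le j<(h+1)\ell$, and let $\bar S_h=\E^s_{h\ell}S_h$. Choose $\ell$ so that $\limsup_s\E\bar S_h^+\le2\varepsilon\ell$ for every $h\ge1$. The first group and an incomplete last group contribute at most $2C\ell$. The $S_h-\bar S_h$ are martingale differences of variance at most $C^2\ell^2$. By Doob's inequality, the left side is at most $3\varepsilon M+2C\ell+2C\sqrt{M\ell}$.
\end{proof}

We place all blocks on the deterministic clock $\Gamma$. Let $Z_i=(\tilde x_i,\tilde N_i)$ be the piecewise linear path with value $(x_{k,i},\sum_{j<k}\gamma_{j,i})$ at time $\Gamma(T_{k,i})$, constant for negative times. Put
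\[
Z^\sigma(t)=Z(\Gamma(\sigma)+t)-\big(0,\tilde N(\Gamma(\sigma))\big),\quad t\in\R,
\qquad\text{and}\qquad \kappa(s)=\sum_i(1+K_i(s)).
\]

\begin{lemma}\label{lem:mod}
For every $T$, the expectation of $\sup\{|Z^\sigma(t)-Z^\sigma(t')|:|t|,|t'|\le T,\ |t-t'|\le\eta\}$ tends to zero as $\sigma\to\infty$ and then $\eta\to0$.
\end{lemma}

\begin{proof}
Let $\alpha_j=\Gamma(j+1)-\Gamma(j)\to0$. On $(T_{k,i},T_{k+1,i})$, the derivative of $Z_i\circ\Gamma$ is $\gamma\cdot(-v_{k,i},1)/\dt_{k,i}$. By \eqref{eq:step}, for large $j$ the path $Z$ thus moves by at most $C\alpha_j\kappa(j)$ during $[\Gamma(j),\Gamma(j+1)]$. For any $M$, the supremum is therefore at most
\[
CM(\eta+o(1))+C\sum_j\alpha_j\,\kappa(j)\ind\{\kappa(j)>M\},
\]
where $j$ runs over a deterministic range with $\sum_j\alpha_j\le2T+o(1)$. By Assumption~\ref{as:real}, the mean of the last term is small when $M$ is large.
\end{proof}

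Almost surely $\gamma_{k,i}\to0$, so interpolating linearly or going back $\delta$ writes changes a value by $o(1)$. For fixed $j$, the variables $T^s_{j,i}-s$ are tight by Assumptions \ref{as:ui} and \ref{as:real}, so $\Gamma(T^s_{j,i})-\Gamma(s)\to0$ in probability. By Lemma~\ref{lem:mod}, time shifts that vanish in probability have a vanishing effect on $Z$. Hence, in probability as $s\to\infty$,
\begin{equation}\label{eq:close}
y^s_{j,i}-X(s)\to0,\qquad z^s_{j,i}-X(s)\to0,\qquad
\sup_{[t,t+1]}|(\hat x^s,N^s)-Z^s|\to0,
\end{equation}
the last uniformly in $t\ge0$.

\begin{lemma}\label{lem:freeze}
For every ball $Q$, we have $\E\big[|\A^s_{k,\ell}[\dt^s_j]-\bar u(X(s))|;\,X(s)\in Q\big]\to0$ as $s\to\infty$ and then $k,\ell\to\infty$.
\end{lemma}

\begin{proof}
The variables $\mu_j=u^s_j(z^s_j,\psi^s_j)$ are conditional means of the $\dt_j^s$, so they are uniformly integrable. Replacing $\dt^s_j$ by $\mu_j$ affects only the term $j=k$ and costs $O(1/\ell)$ in mean. Given $\varepsilon$, choose a compact $A$ with $\E[\mu_j+\sup_Q\bar u;\,\psi^s_j\notin A]\le\varepsilon$ for all $j,s$. Round $X(s)$ to a point $x^*$ of a finite net of $Q$. If the net is fine enough, equicontinuity and \eqref{eq:close} show that, on $\{X(s)\in Q\}$, replacing
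\[
\mu_j-\bar u(X(s))\quad\text{by}\quad\big(u^s_j(x^*,\psi^s_j)-\bar u(x^*)\big)\ind\{\psi^s_j\in A\}
\]
costs at most $2\varepsilon+o(1)$ in mean. Since $x^*$ is $\mathcal F^s_0$-measurable and takes finitely many values, \eqref{eq:avg} applies. It holds in mean because its terms are bounded.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a block $i$. A \emph{test} consists of a vector $a$, numbers $b,\lambda$ and an open ball $U$ such that
\begin{equation}\label{eq:test}
b-\langle a,g\rangle\le\lambda\,\bar u_i(x)\qquad\text{for all }x,y\in3U\text{ and }g\in\partial_i f(y).
\end{equation}
Here $2U$ and $3U$ are concentric dilates of $U$. For a path $(x,N)$, write
\[
\Phi(t)=\langle a,x_i(t)\rangle+bN_i(t)-\lambda t .
\]
Let $\phi(s)$ be the value of $\Phi$ for the path $Z$ at time $\Gamma(s)$, and let $\chi(s)=\ind\{X(s)\in2U\}$.

\begin{lemma}\label{lem:drift}
For every test, as the integer $L$ tends to infinity,
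\[
\varepsilon_L:=\limsup_{s\to\infty}\frac{\E\big[\chi(s)(\phi(s+L)-\phi(s))^+\big]}{\Gamma(s+L)-\Gamma(s)}\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Take $\zeta_k$ from \eqref{eq:zeta}. By \eqref{eq:alg}, $v_j=Y_j-\frac m{1-m}(v_j-v_{j-1})$. The last term telescopes and the $v_j$ are bounded, so with $\A=\A^s_{k,\ell}$,
\[
\A[\zeta^s_j]=\A\big[b-\langle a,g^s_j\rangle-\lambda\bar u(X(s))\big]
-\langle a,\A[\beta^s_j]\rangle-\lambda\big(\A[\dt^s_j]-\bar u(X(s))\big)+O(1/\ell).
\]
On $\{\chi(s)=1\}$, the first bracket on the right is bounded, and by \eqref{eq:test} it is nonpositive unless $y^s_j\notin3U$. That exception has vanishing probability by \eqref{eq:close}. Assumption~\ref{as:bias} and Lemma~\ref{lem:freeze} control the next two terms. Thus Lemma~\ref{lem:lln} applies to $\chi(s)\zeta^s_j$.

Now $\phi'=\gamma w$, where $w=\zeta_k/\dt_k$ on $[T_k,T_{k+1})$. The averages $\bar\kappa=L^{-1}\sum_{j<L}\kappa(s+j)$ are uniformly integrable in $s$ and $L$. The window $[s,s+L]$ contains at most $L\bar\kappa$ writes, and the integral of $w$ is linear between writes. Therefore
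\[
\int_s^{s+L}w\le C(1+W(s))+\max_{0\le k\le L\bar\kappa}\sum_{j<k}\zeta^s_j,
\qquad \int_s^{s+L}|w|\le CL\bar\kappa .
\]
Since $W(s)$ and $\bar\kappa$ are tight, the first bound and Lemma~\ref{lem:lln} give $\chi(s)L^{-1}(\int_s^{s+L}w)^+\to0$ in probability as $s\to\infty$ and then $L\to\infty$. By the second bound, this also holds in mean. Finally, $\gamma=(1+o(1))\gamma(s)$ on the window by \eqref{eq:step}, and the second bound makes the resulting error negligible.
\end{proof}

\paragraph{Passing to the limit.}
Let $G$ be an event of positive probability, and let $\sigma\to\infty$ along a sequence on which $X(\sigma)$ is tight under $\Pb(\cdot\mid G)$. Convergence in probability survives this conditioning. By Lemma~\ref{lem:mod}, $Z^\sigma$ is then tight in $C(\R)$. Let $(\hat x,N)$ be a weak limit.

Given a test, times $t_1<t_2$ and $\eta>0$, consider the open set of paths
\[
\mathcal O=\{(x,N):\ x([t_1,t_2])\subset U,\ \Phi(t_2)-\Phi(t_1)>\eta\}.
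\]
Cut the deterministic interval $\Gamma^{-1}(\Gamma(\sigma)+[t_1,t_2])$ into windows $[s_h,s_h+L]$ and a shorter remainder. By Lemma~\ref{lem:mod}, the change in $\phi$ over the remainder vanishes in probability. So, outside an event of vanishing probability, $Z^\sigma\in\mathcal O$ implies that every $\chi(s_h)$ equals $1$ and that
\[
\sum_h\chi(s_h)\big(\phi(s_h+L)-\phi(s_h)\big)^+>\eta/2.
\]
Markov's inequality gives $\limsup_\sigma\Pb(Z^\sigma\in\mathcal O)\le2(t_2-t_1)\varepsilon_L/\eta$ for every $L$. By Lemma~\ref{lem:drift}, $(\hat x,N)\notin\mathcal O$ almost surely. This holds simultaneously for the countably many $\mathcal O$ with rational data. Hence, almost surely, for every rational test, $\Phi$ is nonincreasing on every interval during which $\hat x$ stays in $U$.

\paragraph{Differentiating.}
Fix such a path and a time $t$. Let $a,b,\lambda$ be rational with
\[
\lambda\,\bar u_i(\hat x(t))>b+\max_{g\in\partial_i f(\hat x(t))}\langle a,-g\rangle .
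\]
By upper semicontinuity of $\partial_i f$ and continuity of $\bar u_i$, \eqref{eq:test} holds for some rational ball containing $\hat x(t)$. So $\Phi$ is nonincreasing near $t$. Taking $a=0$ and $b=\pm1$ gives
\begin{equation}\label{eq:N}
\dot N_i(t)=1/\bar u_i(\hat x(t))\qquad\text{for every }t.
\end{equation}
Taking $b=0$ and letting $a$ run through the signed coordinate vectors shows that $\hat x_i$ is locally Lipschitz. Wherever it is differentiable, we obtain
\[
\langle a,\bar u_i(\hat x(t))\dot{\hat x}_i(t)\rangle\le\max_{g\in\partial_i f(\hat x(t))}\langle a,-g\rangle
\]
for all rational $a$, and hence for all $a$. A compact convex set is the intersection of its supporting half-spaces, so \eqref{eq:di} holds on $\R$.

\paragraph{Part (i).}
Let $G$ be the whole space. By \eqref{eq:close}, $(\hat x^\sigma,N^\sigma)$ converges to $(\hat x,N)$ on $[0,\infty)$ along the same subsequence as $Z^\sigma$. Taking expectations in Lemma~\ref{lem:freeze}, passing to the limit and enlarging $Q$ gives $\E\,\bar u_i(\hat x(t))\le\sup_{s,k}\E\,\dt^s_{k,i}<\infty$. Thus $\int_1^\infty\bar u_i(\hat x(t))t^{-2}dt<\infty$ almost surely. Since $2/t\le\bar u_i/t^2+1/\bar u_i$, \eqref{eq:N} yields $N_i(\infty)=\infty$. So $N_i$ is a $C^1$ diffeomorphism of $[0,\infty)$.

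Realize the convergence almost surely. It is locally uniform because the limit is continuous. By definition, $N_i^\sigma$ is nondecreasing and
\[
|N_i^\sigma(\tau_i^\sigma(t))-t|\le\sup_k\gamma^\sigma_{k,i}\to0,\qquad x_i^\sigma=\hat x_i^\sigma\circ\tau_i^\sigma .
\]
Hence $\tau_i^\sigma\to\tau_i=N_i^{-1}$ and $x_i^\sigma\to x_i=\hat x_i\circ\tau_i$ locally uniformly. Every subsequence thus has a further subsequence along which all four processes converge, which gives tightness. The chain rule turns \eqref{eq:N} and \eqref{eq:di} into \eqref{eq:clock}.

\paragraph{Part (ii).}
We may assume $\Pb(\Omega_R)>0$ and take $G=\Omega_R$. Every limit $\hat x$ solves \eqref{eq:di} on $\R$ and stays in the ball of radius $R$, so $\hat x(0)\in\Lambda_R$. Therefore $\dist(\tilde x(t),\Lambda_R)\to0$ in probability on $\Omega_R$ as $t\to\infty$. The last limit in \eqref{eq:close} transfers this to $\hat x^\sigma(t)$, uniformly in $t\ge0$. Averaging over $[0,T]$ finishes the proof. \qed

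\subsection{Properties of the Invariant Set}\label{app:weights}

We close by comparing \eqref{eq:di} with the unweighted inclusion $\dot x_i\in-\partial_i f(x)$. If all the $\bar u_i$ coincide, the common time change \eqref{eq:N} shows that $\Lambda_R$ is invariant for it too.

If $f$ is $C^1$, then $\frac d{dt}f(\hat x)=-\sum_i|\nabla_i f(\hat x)|^2/\bar u_i(\hat x)$ along \eqref{eq:di}. A solution in the ball of radius $R$ therefore spends time at most $C(R,\varepsilon)$ at distance $\varepsilon$ or more from the critical points in that ball. By the proof above, on $\Omega_R$ the fraction of $[0,T]$ that $\hat x^\sigma$ spends near these points tends to one as $\sigma,T\to\infty$. They form a bounded invariant set of the unweighted inclusion.

For general Lipschitz $f$ the weights are needed. The following example uses a splitting set, as in \cite{dd}.

\begin{example}
Let $S\subset\R$ be a measurable set such that $S$ and its complement meet every interval in positive measure. Then $F(t)=\int_0^t(2\cdot\ind_S-1)$ has $\partial F\equiv[-1,1]$. Let $\pi$ be the projection onto $[-1,1]$, write $d=x_1-x_2$, and set $f(x)=\int_0^d\pi+F(x_2)$. The unweighted inclusion gives $\dot d\in-2\pi(d)+[-1,1]$. Running time backward shows that its bounded invariant sets lie in $\{|d|\le1/2\}$.

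At each integer time, independently, write $x_1$ with probability $1/4$ and $x_2$ otherwise. Take $\gamma(s)=1/(s+s_0)$ and use, without noise or delay, the Lipschitz selection
\[
g_1=\pi(d),\qquad g_2=-\pi(d)+\pi\big((4d+x_1)/3\big).
\]
All our assumptions hold. While $|(x_1,d)|\le0.7$, the write at time $s$ changes $(x_1,d)$ by $\frac14\gamma(s)(-d,x_1)$, plus a martingale difference of size $O(\gamma(s))$, plus an error. The error comes from momentum and from averaging $\gamma$. Its mean norm is $O(\gamma(s)^2+\gamma(s)\rho^s)$ for some $\rho<1$, since the momentum weights and the tails of the intervals are geometric. By Doob's inequality, the largest change in $x_1^2+d^2$ before leaving the disc has mean $O(s_0^{-1/2})$.

Start at radius $0.6$ with $s_0$ large. With positive probability the radius stays in $[0.55,0.65]$ forever, and the polar angle is then $\Gamma(s)/4$ plus a convergent series. These bounded runs have $|d|>0.52$ for a fixed positive fraction of the time, and so stay away from every bounded invariant set of the unweighted inclusion for that fraction.
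\end{example}

\end{document}
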